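# Sharp Limits on the Forecast Accuracy of Averaged Marginal Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging of marginal regressions forecasts a response by a linear combination of one-dimensional smoothers. We determine how closely such a forecast can approach the best combination of the true marginal regressions. Suppose that the observations are independent and bounded, that the marginal densities are bounded above and below, that the marginal regressions have smoothness $s>1$, and that the number of covariates and the optimal weights are bounded. If each smoother uses only the response and its own covariate, the minimax excess forecast risk has order $n^{-s/(s+1)}$, which is the rate of *two*-dimensional regression. The lower bound holds for every smoother and every choice of weights. Adding one purely random candidate function per covariate improves the rate to $n^{-1+1/(2s)}$, and no fixed number of candidates does better. Unrestricted forecasts attain $n^{-2s/(2s+1)}$. For $s=2$ the three rates are $n^{-2/3}$, $n^{-3/4}$ and $n^{-4/5}$. We also obtain matching bounds when the numbers of covariates and candidates and the size of the weights grow within stated polynomial ranges. For geometrically $\beta$-mixing time series the upper bounds hold with a logarithmic loss in sample size.

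*Keywords*: Excess risk, MAMAR, marginal regression, minimax lower bound, model averaging, random features.

# 1 Introduction

Let $(Y_t,\mathbf X_t)$, $t=1,\dots,n$, be observations from a stationary time series, where $\mathbf X_t=(X_{t1},\dots,X_{tq})^\intercal$, and let $(Y,\mathbf X)$ be an independent draw from the stationary law $P$. The risk of a forecast function $f$ is $R(f)=\mathsf E[Y-f(\mathbf X)]^2$. To avoid estimating a $q$-dimensional regression, Li, Linton and Lu (2015) introduced Model Averaging MArginal Regression (MAMAR). Its target is

$$f_o(\mathbf x)=w_{o0}+\sum_{j=1}^q w_{oj}m_j(x_j),\qquad m_j(x)=\mathsf E(Y\mid X_j=x),\tag{1.1}$$

where the weights minimise the risk. Chen, Li, Linton and Lu (2016) added kernel screening and penalisation to handle very many covariates, and proved sure screening and oracle properties for the resulting KSIS+PMAMAR method.

Their theory does not give a rate for the *excess forecast risk*

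$$\mathcal E_P(\hat f)=\mathsf E R(\hat f)-R(f_o).\tag{1.2}$$

A twice differentiable $m_j$ can be estimated with squared error $n^{-4/5}$, so one might hope to strengthen the theory to $\mathcal E_P(\hat f)=O(n^{-4/5})$ for fixed $q$. We show that no such bound holds uniformly under their conditions, however the marginal smoothers and the weights are chosen.

Existing lower bounds for averaging measure the cost of learning the weights. Tsybakov (2003) treats fixed candidates, Peng (2026) treats affine estimators, and Wan, Fang and Jiang (2025) bound the error of estimated weights for parametric candidates. Our bound holds even if the best weights for the fitted candidates are supplied free of charge. Nor does it come from the size of the target class. The function $f_o$ is additive, and jointly fitted additive models attain the univariate rate (Stone, 1985; Raskutti, Wainwright and Yu, 2012). For classes of this size, misspecification does not by itself slow the excess risk (Rakhlin, Sridharan and Tsybakov, 2017).

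The obstruction is that the residual $\eta=Y-f_o(\mathbf X)$ is orthogonal to $m_j(X_j)$, but not to other functions of $X_j$. The bias of a smoother therefore enters (1.2) without being squared. First-order effects of this kind are familiar from work on orthogonality (Foster and Syrgkanis, 2023), and Derumigny and Schmidt-Hieber (2023) prove that the bias–variance trade-off is unavoidable. These results do not give a lower bound on (1.2), because the first-order term has a sign and a forecast can outperform $f_o$. One must also rule out compensating gains.

We do so for forecasts that combine $K$ separately constructed candidate functions per covariate. Suppose that the $m_j$ have smoothness $s>1$ and that $\sum_{j\ge1}|w_{oj}|\le W$. For independent bounded data with marginal densities bounded above and below, the minimax excess risk of these forecasts has order

$$\frac{W^2D_*}{n},\qquad D_*=\min\left\{\Big(\frac nW\Big)^{1/(s+1)},\ \Big(\frac n{K-1}\Big)^{1/(2s)}\right\},\tag{1.3}$$

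provided that $q\ge2$, $qK\le n^{1/(2s+1)}$ and $4\le W\le n^{s/(2s+1)}$. The second entry of the minimum is infinite when $K=1$. We also find the minimax rate of unrestricted forecasts in this range. It grows at most linearly in $W$.

Section 2 defines the forecasts, Section 3 states the bounds, and Section 4 extends them. Section 5 describes the least favourable example and Section 6 concludes. All proofs are in the appendices.

# 2 Separate and joint model averaging

Fix $s>1$ and put $r=\lceil s\rceil-1$. The covariates take values in $[0,1]$, and $\mathcal D_j=\{(Y_t,X_{tj}):t\le n\}$ denotes the $j$-th marginal sample.

## 2.1 *Separate averaging*

A **$K$-averaging forecast** has the form

$$\hat f(\mathbf x)=\hat w_0+\sum_{j=1}^q\sum_{k=1}^K\hat w_{jk}\,\hat g_{jk}(x_j).\tag{2.1}$$

Each $\hat g_{jk}\in L^2[0,1]$ is a measurable function of $\mathcal D_j$ and of auxiliary randomness independent of the data. The weights may depend on the whole sample.

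MAMAR is the case $K=1$ whenever the $j$-th bandwidth is deterministic or chosen from $\mathcal D_j$. So are KSIS+PMAMAR and its iterative version, since screening and penalisation affect only the weights. The principal component scheme of Chen *et al* (2016) transforms the covariates jointly and is not covered.

The following method attains (1.3). Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$; the third is used only in Section 2.2. Put $D=\lceil D_*\rceil$.

**Step one: marginal smoothing.** Divide $[0,1]$ into $D$ equal cells. For $x$ in a cell $J$, let $v_J(x)=(1,u,\dots,u^r)^\intercal$, where $u\in[0,1]$ is the relative position of $x$ in $J$. Put $v_J=0$ outside $J$, and define

$$\hat S_J=\frac D{n_1}\sum_{t\le n_1}v_J(X_{tj})v_J(X_{tj})^\intercal .$$

Let $\lambda_0>0$ be the smallest eigenvalue of $\big(1/(a+b+1)\big)_{0\le a,b\le r}$. Call $J$ *regular* if $\lambda_{\min}(\hat S_J)\ge\lambda_0/4$ and the top left entry of $\hat S_J$ is at most $3$. On regular cells, $\hat m_j$ is the least squares polynomial of degree $r$ from the first subsample. Elsewhere it is zero.

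**Step two: random candidates.** A *noise function of resolution $D$* is generated without using the data. Draw a level $l\ge0$ with probability $\pi_l=(1-2^{1-s})2^{-(s-1)l}$, divide $[0,1]$ into $2^lD$ equal cells, and set

$$\xi(x)=\sum_J\varepsilon_J^\intercal v_J(x),\tag{2.2}$$

where all coordinates of the $\varepsilon_J$ are independent uniform signs. The candidates for covariate $j$ are $\hat m_j$ and $K-1$ independent noise functions.

**Step three: weighting.** Fit (2.1) by least squares on the second subsample, subject to $|\hat w_0|+\sum_{j,k}|\hat w_{jk}|\le C_1W$ for a sufficiently large constant $C_1$.

## 2.2 *Joint refitting*

For comparison we define a forecast outside the class (2.1). It is a theoretical benchmark, and we make no claim about its computational cost.

Put $D_a=2^a\lceil n^{1/(2s+1)}\rceil$ and compute $\hat m_j$ as in Step one with $D_0$ cells. Let $V_{j0}$ be the span of $\hat m_j$. For $a\ge1$, let $V_{ja}$ be spanned by the piecewise polynomials of degree $r$ on $D_a$ cells and by $D_a$ noise functions of resolution $D_a$. All noise functions are independent.

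For $\mathbf a\in\{0,1,\dots\}^q$, let $V_{\mathbf a}$ consist of the functions $c+\sum_jg_j(x_j)$ with $g_j\in V_{ja_j}$. On the second subsample, compute the Forster–Warmuth predictor for each $V_{\mathbf a}$ and truncate it to $[-2,2]$. On the third, combine these predictors by the progressive mixture rule with prior $\prod_j2^{-a_j-1}$. Both rules are recalled in Lemma A.4.

# 3 The main theoretical results

Fix $L>0$. Let $\mathcal H$ consist of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,r$ are bounded by $L$ and which satisfy $|g^{(r)}(x)-g^{(r)}(x')|\le L|x-x'|^{s-r}$. Let $\mathcal P(q,W)$ be the class of laws satisfying the following conditions.

**A1**. *$|Y|\le2$, and each $X_j$ has a density on $[0,1]$ with values in $[1/2,2]$.*

**A2**. *Each $m_j$ belongs to $\mathcal H$.*

**A3**. *Some risk-minimising weights in (1.1) satisfy $\sum_{j=1}^q|w_{oj}|\le W$.*

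In this section the observations are independent. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $s$ and $L$.

## 3.1 *Minimax theory for separate averaging*

**Theorem 1**. *Let $q\ge2$, $1\le K\le n^{1/(2s+1)}$ and $4\le W\le n^{s/(2s+1)}$. Every $K$-averaging forecast satisfies*

$$\sup_{P\in\mathcal P(q,W)}\mathcal E_P(\hat f)\ge c\,\frac{W^2D_*}{n}.\tag{3.1}$$

*This remains true if the weights in (2.1) are allowed to depend on $P$.*

**Remark 1**. Take $s=2$, $q=2$ and $W=4$. The laws used in the proof have uniform marginal densities, Lipschitz conditional densities of $Y$ given $X_j$, and smooth $m_j$ with bounded second derivatives. The eigenvalues of the matrix $\big(\mathsf E[m_j(X_j)m_k(X_k)]\big)$ are bounded away from zero and infinity. Thus the conditions that Chen *et al* (2016) place on the process hold with constants independent of $n$, reading their mixing rate as an upper bound. On this family their forecast has worst-case excess risk at least $cn^{-2/3}$. This limits what can be added to their theorems and does not contradict them. As usual for a minimax bound, the least favourable laws vary with $n$.

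**Theorem 2**. *Under the conditions of Theorem 1, the forecast of Section 2.1 satisfies*

$$\sup_{P\in\mathcal P(q,W)}\mathcal E_P(\hat f)\le C\,\frac{W^2(D_*+qK)}{n}.\tag{3.2}$$

*Hence (1.3) is the minimax rate among $K$-averaging forecasts if $qK\le D_*$, and in particular if $qK\le n^{1/(2s+1)}$.*

**Remark 2**. For $s=2$ and $K=1$, the range $q\le n^{1/5}$ covers the dimensions allowed after screening by Chen *et al* (2016), whose condition A7 forces $q=o(n^{3/16})$. For fixed $W$, the method uses cells of width $n^{-1/3}$, not the customary $n^{-1/5}$. For fixed $q$ and $W$, one noise function per covariate improves the rate from $n^{-2/3}$ to $n^{-3/4}$. Its role is to represent the smoothing bias without bias (Lemma A.2). Further candidates give only the factor $K^{-1/4}$, so order $n^{1/5}$ of them are needed to reach $n^{-4/5}$.

## 3.2 *Minimax theory for unrestricted forecasts*

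Put $\gamma=2/(2s+1)$ and $\epsilon_n=n^{-2s/(2s+1)}$.

**Theorem 3**. *(i) For $n\ge3$, the forecast of Section 2.2, which does not use $W$, satisfies*

$$\sup_{P\in\mathcal P(q,W)}\mathcal E_P(\hat f)\le C\Big\{\min(q,W)^{1-\gamma}W^\gamma\epsilon_n+\frac qn\Big\}.\tag{3.3}$$

*(ii) If $q\ge2$ and $4\le W\le n^{s/(2s+1)}$, every forecast computed from the sample satisfies*

$$\sup_{P\in\mathcal P(q,W)}\mathcal E_P(\hat f)\ge c\,\min(q,W)^{1-\gamma}W^\gamma\epsilon_n.\tag{3.4}$$

**Remark 3**. Under the conditions of (ii), the bounds match when $q\le n^{1/(2s+1)}$. For fixed $q$ and $W$ this is the classical univariate rate, so the content of the theorem lies in the dependence on $q$ and $W$. At $W=n^{s/(2s+1)}$, the lower bound (3.1) is a positive constant, while (3.3) still tends to zero polynomially.

# 4 Some extensions

## 4.1 *Jointly selected tuning parameters*

Bandwidths chosen by cross-validating the final forecast depend on all the covariates. The next result covers such choices.

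**Proposition 1**. *Suppose that each $\mathcal D_j$ determines $N$ collections of $K$ candidates, and that the collections and the weights are then selected in any way. If $q\ge2$, $4\le W\le n^{s/(2s+1)}$ and $K+\log N\le n^{1/(2s+1)}$, then (3.1) holds with $K-1$ replaced by $K+\log N$ in $D_*$.*

For $s=2$ and fixed $K$ and $W$, a search over polynomially many smoothers per covariate therefore cannot improve on $n^{-3/4}(\log n)^{-1/4}$.

## 4.2 *Smooth dependence between covariates*

Neither our conditions nor those of Chen *et al* (2016) require smooth joint densities of the covariates. We can say exactly how much such smoothness helps.

**Proposition 2**. *Fix $q\ge2$, $W\ge4$ and $0<s'\le s$, and let $K\le n^{1/(2s+1)}$. Restrict $\mathcal P(q,W)$ to laws under which each pair $(X_j,X_k)$, $j\ne k$, has a density in a Hölder ball of order $s'$ with a fixed, sufficiently large radius. For independent observations, the minimax excess risk among $K$-averaging forecasts has order $D_*'/n$, where*

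$$D_*'=\min\big\{n^{1/(s+s'+1)},\ (n/(K-1))^{1/(2s)}\big\}.$$

*The constants may also depend on $q$, $W$, $s'$ and the radius.*

For fixed $K$, the univariate rate is thus attained at $s'=s$ and at no smaller $s'$.

## 4.3 *Dependent observations*

The lower bounds hold over any class of processes that contains the independent ones. For the upper bounds, suppose that the $\beta$-mixing coefficients satisfy $\beta(k)\le c_0\vartheta^k$ with $\vartheta<1$. This is stronger than the $\alpha$-mixing assumed by Chen *et al* (2016).

Keep every $k_n$-th observation, where $k_n=\lceil3\log n/\log(1/\vartheta)\rceil$. Applying the definition of $\beta(k_n)$ successively shows that the retained sample is within total variation distance $n\beta(k_n)\le c_0n^{-2}$ of an independent sample. The two forecasts have risks at most $CW^2\le Cn$ and $16$, respectively. Hence Theorems 2 and 3(i) hold with $n$ replaced throughout by $\lfloor n/k_n\rfloor$ and with an additional term $Cc_0/n$.

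# 5 A least favourable example

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure, and put $e(x)=\sqrt3(2x-1)$. Fix an infinitely differentiable $\psi$ supported in $(0,1)$ with $\int\psi=\int x\psi=0$ and $\int\psi^2=1$. For $\sigma\in\{-1,1\}^D$ define

$$\psi_i(x)=\sqrt D\,\psi(Dx-i+1),\qquad \phi_\sigma=D^{-1/2}\sum_{i=1}^D\sigma_i\psi_i .$$

The functions $1,e,\psi_1,\dots,\psi_D$ are orthonormal, and $\|\phi_\sigma\|=1$. The Hölder norm of $D^{-s}\phi_\sigma$ is bounded uniformly in $D$ and $\sigma$. We can therefore fix $\kappa\in(0,1/10]$ such that

$$3\sqrt3\,\kappa(\sqrt3+\|\psi\|_\infty)\le\tfrac12,\qquad \kappa(ae+D^{-s}\phi_\sigma)\in\mathcal H,\qquad \kappa e\in\mathcal H\tag{5.1}$$

for all $|a|\le1$, $D$ and $\sigma$.

With respect to the uniform law on $[-\sqrt3,\sqrt3]\times[0,1]^q$, consider the densities

$$p(y,\mathbf x)=1+\kappa y\,e(x_1)+y\,\mu(\mathbf x')-e(x_1)\,\nu(\mathbf x'),\qquad \mathbf x'=(x_2,\dots,x_q),\tag{5.2}$$

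where $\mu$ and $\nu$ integrate to zero.

**Example 5.1**. For $0<\tau\le\rho\le1$ with $\tau=WD^{-s}$, take

$$\mu=\frac\kappa W(e+\tau\phi_\sigma)(x_2),\qquad \nu=\kappa(e+\rho\phi_\sigma)(x_2).\tag{5.3}$$

Then $1/2\le p\le3/2$, $m_1=\kappa e$, $m_2=\mu$, and $m_j=0$ for $j\ge3$.

The pattern $\phi_\sigma(X_2)$ contaminates the predictor $X_1$ with amplitude of order $\rho$. A faint copy of it is present in $m_2$, so $f_o$ cancels part of the contamination and gains an amount of order $\tau\rho$. This copy is too faint to be learned from $\mathcal D_2$. For $s=2$ and fixed $W$, the least favourable orders of $(D,\tau,\rho)$ are $(n^{1/3},n^{-2/3},1)$ when $K=1$, and $(n^{1/4},n^{-1/2},n^{-1/4})$ when $K=2$.

Table 5.1: Minimax orders of the excess risk for $s=2$, from Theorems 1–3

| Setting | $K=1$ | Fixed $K\ge2$ | Unrestricted |
|---|---|---|---|
| $q\ge2$ and $W\ge4$ fixed | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-4/5}$ |
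| $q\asymp W\asymp n^{1/6}$ | $n^{-7/18}$ | $n^{-5/12}$ | $n^{-19/30}$ |
| $q\ge2$ fixed, $W=n^{2/5}$ | $1$ | $1$ | $n^{-16/25}$ |

# 6 Conclusion

One-dimensional smoothing does not by itself give a one-dimensional forecast rate. When only the marginal regressions are assumed smooth, and $q$ and $W$ are fixed, the best possible MAMAR forecast has the worst-case rate of a bivariate regression. Random candidates recover part of the loss. The univariate rate is recovered by a polynomial number of candidates, by joint refitting, or when the bivariate densities are as smooth as the regressions. We have not determined the exact rates beyond the stated ranges of $q$, $K$ and $W$, or whether the logarithmic loss under mixing is necessary.

# Appendix A: Technical lemmas

Write $\mathsf T_Dm$ for the piecewise Taylor polynomial of degree $r$ of $m$ on $D$ equal cells. For $m\in\mathcal H$ we have $\|m-\mathsf T_Dm\|_\infty\le CD^{-s}$.

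**Lemma A.1**. *Assume A1, A2 and $D\ge n^{1/(2s+1)}$. Then $\|\hat m_j\|_\infty\le C$, and there is a deterministic piecewise polynomial $\bar m_j$ of degree $r$ on $D$ cells such that, for all $x$,*

$$|\bar m_j(x)-m_j(x)|\le CD^{-s},\qquad |\mathsf E\hat m_j(x)-\bar m_j(x)|+\mathsf E[\hat m_j(x)-\bar m_j(x)]^2\le CD/n .$$

*Proof.* The matrix $\mathsf E\hat S_J$ has smallest eigenvalue at least $\lambda_0/2$ and top left entry at most $2$. Each entry of $\hat S_J$ has variance at most $2D/n_1$. By Chebyshev's inequality, $J$ is irregular with probability at most $CD/n$.

On a regular cell, $\hat m_j(x)=\sum_t\ell_t(x)Y_t$ with $\ell_t(x)=(D/n_1)v_J(x)^\intercal\hat S_J^{-1}v_J(X_{tj})$. These coefficients reproduce polynomials of degree $r$, and they satisfy $\sum_t|\ell_t|\le C$ and $\sum_t\ell_t^2\le CD/n$. In particular $\hat m_j$ is bounded.

Let $m_j^\dagger$ equal $\sum_t\ell_tm_j(X_{tj})$ on regular cells and $\mathsf T_Dm_j$ elsewhere. Polynomial reproduction gives $\|m_j^\dagger-m_j\|_\infty\le CD^{-s}$. Put $\bar m_j=\mathsf Em_j^\dagger$.

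Given $(X_{tj})_t$, the difference $\hat m_j(x)-m_j^\dagger(x)$ has mean zero and variance at most $CD/n$ on a regular cell. On an irregular cell it is bounded. The claims follow because $D^{-2s}\le D/n$. ∎

The next lemma is a multiscale form of the sampling argument of Maurey (Pisier, 1981), which also underlies random features (Rahimi and Recht, 2007).

**Lemma A.2**. *Let $m\in\mathcal H$, and let $\bar m$ be a piecewise polynomial of degree $r$ on $D$ cells with $\|m-\bar m\|_\infty\le CD^{-s}$. There is a scalar $\zeta$, depending on $m-\bar m$ and on the level and signs in (2.2), such that*

$$\mathsf E[\zeta\xi(x)]=m(x)-\bar m(x),\qquad|\zeta|\le C,\qquad \mathsf E\zeta^2\le CD^{1-2s}.$$

*Proof.* We have the uniformly convergent expansion

$$m-\bar m=(\mathsf T_Dm-\bar m)+\sum_{l\ge1}(\mathsf T_{2^lD}m-\mathsf T_{2^{l-1}D}m).$$

The term of level $l\ge0$ is a piecewise polynomial on $2^lD$ cells, bounded by $C(2^lD)^{-s}$. By equivalence of norms on polynomials of degree $r$, it equals $\sum_Jc_{lJ}^\intercal v_J$ with $|c_{lJ}|\le C(2^lD)^{-s}$.

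When level $l$ is drawn, set $\zeta=\pi_l^{-1}\sum_Jc_{lJ}^\intercal\varepsilon_J$. Then $|\zeta|\le C\pi_l^{-1}(2^lD)^{1-s}\le C$. Averaging over the signs and then over $l$ gives the stated mean, and

$$\mathsf E\zeta^2\le C\sum_l\pi_l^{-1}(2^lD)^{1-2s}\le CD^{1-2s}\sum_l2^{-sl}.\qquad∎$$

Since $|\xi|\le r+1$, an average of $k$ independent copies of $\zeta\xi$ is unbiased for $m-\bar m$, with pointwise variance at most $CD^{1-2s}/k$.

We also need a standard form of Assouad's argument (see Tsybakov, 2009).

**Lemma A.3**. *Let $\sigma$ have independent uniform signs, and observe $n$ independent draws from a density $p_\sigma\ge1/2$. Suppose that $\int(p_\sigma-p_{\sigma'})^2\le\delta$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then the posterior means $\bar\sigma_i$ satisfy $\mathsf E\bar\sigma_i^2\le n\delta/2$.*

*Proof.* By Jensen's inequality we may reveal all the other signs. Let $p_\pm$ be the two remaining densities and $P_\pm$ their $n$-fold products. The second moment of the posterior mean is then

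$$\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int(\sqrt{P_+}-\sqrt{P_-})^2\le n\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{n\delta}2.\qquad∎$$

The last lemma collects three known oracle inequalities.

**Lemma A.4**. *Consider $n_1$ independent observations with $|Y|\le2$.*

*(i) (Lecué, 2013.) Least squares over the convex hull of $M$ functions bounded by $b\ge2$ has expected risk at most the minimum risk over that hull plus $Cb^2M/n_1$.*

*(ii) (Forster and Warmuth, 2002.) Let $V$ be a $d$-dimensional space of bounded functions. To predict at $\mathbf x$, add the observation $(0,\mathbf x)$ to the sample and fit least squares in $V$. Multiply the fitted value at the added point by one minus its leverage. This rule has expected risk at most $\inf_VR+16d/(n_1+1)$.*

*(iii) (Yang, 2000; Catoni, 2004.) Let $f_a$ be countably many functions bounded by $2$, with prior probabilities $\varpi_a$. Let $\bar f_t$ be their average with weights proportional to $\varpi_a\exp\{-\sum_{u\le t}[Y_u-f_a(\mathbf X_u)]^2/32\}$. Then $(n_1+1)^{-1}\sum_{t=0}^{n_1}\bar f_t$ has expected risk at most $\inf_a\{R(f_a)+32\log(1/\varpi_a)/(n_1+1)\}$.*

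*Proof.* Part (i) is quoted from Lecué (2013), whose remainder is at most $Cb^2M/n_1$ for every $M$. We recall the short proofs of the other two parts, each of which uses $n_1+1$ observations.

For (ii), let $\hat Y_t$ and $h_t$ be the fitted values and leverages in the full sample. The leave-one-out prediction is $(1-h_t)(\hat Y_t-h_tY_t)$, with error $(1-h_t)(Y_t-\hat Y_t)+h_t(2-h_t)Y_t$. By convexity, the squared error is at most $(Y_t-\hat Y_t)^2+16h_t$. Sum over $t$, use $\sum_th_t\le d$, and apply exchangeability.

For (iii), let $Z_t$ be the sum of the unnormalised weights. Concavity of $\exp(-u^2/32)$ on $[-4,4]$ gives $[Y_{t+1}-\bar f_t(\mathbf X_{t+1})]^2\le32\log(Z_t/Z_{t+1})$. Sum over $t$, bound $Z_{n_1+1}$ below by one of its terms, take expectations, and use convexity of $R$. ∎

# Appendix B: Proofs of the main results

**Proof of Theorem 1**. We use Example 5.1 with a uniform prior on $\sigma$. Placing the same random bumps in two functions is a device from lower bounds for bilinear functionals (Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009). Assume for now that

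$$\tau\le\kappa\rho/2,\qquad\rho^2\le\kappa^4/8.\tag{B.1}$$

*Step 1: the risk of a subspace.* Under (5.2), for any $g$ with $\int g=0$, direct integration gives

$$R\big(\theta e(x_1)+g(\mathbf x')\big)=1-2\kappa\theta+\theta^2+\|g\|^2-2\langle g,\mu+\theta\nu\rangle.\tag{B.2}$$

In Example 5.1, constants, functions of $x_1$ orthogonal to $1$ and $e$, and centred functions of $x_3,\dots,x_q$ are all orthogonal in $L^2(P)$ to $Y-\theta e(X_1)-g(X_2)$. Adding them can only increase the risk.

Let $G$ be a finite-dimensional space of centred functions of $x_2$, with orthogonal projection $\Pi$. Minimising (B.2) shows that the least risk of an additive forecast whose centred second component lies in $G$ is $1-\Gamma(G)$, where

$$\Gamma(G)=\max_\theta\big\{2\kappa\theta-\theta^2+\|\Pi(\mu+\theta\nu)\|^2\big\}.$$

The maximiser is $(\kappa+\langle\Pi\mu,\nu\rangle)/(1-\|\Pi\nu\|^2)$. Since $\|\mu\|^2,\|\nu\|^2\le2\kappa^2$, it lies in $\Theta=[\kappa/2,3\kappa/2]$.

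Write $\mu+\theta\nu=A_\theta e+B_\theta\phi_\sigma$, with $A_\theta=\kappa(1/W+\theta)$ and $B_\theta=\kappa(\tau/W+\theta\rho)$. For $\theta\in\Theta$,

$$\kappa^2/2\le A_\theta\le\kappa,\qquad\kappa^2\rho/2\le B_\theta\le\kappa\rho,\qquad\tau A_\theta\le B_\theta.\tag{B.3}$$

Let $\Gamma_0=\Gamma(\mathrm{span}\{e\})$, with maximiser $\theta_0$, and put $A=A_{\theta_0}$ and $B=B_{\theta_0}$. None of these numbers depends on $\sigma$, and

$$2\kappa\theta-\theta^2+A_\theta^2=\Gamma_0-(1-\kappa^2)(\theta-\theta_0)^2.\tag{B.4}$$

*Step 2: the oracle.* The function $f_o$ corresponds to $G_o=\mathrm{span}\{e+\tau\phi_\sigma\}$. For some $\theta\in\Theta$, its nonzero weights are

$$w_{o1}=\theta/\kappa\le\tfrac32,\qquad w_{o2}=1+\theta W\frac{1+\tau\rho}{1+\tau^2}\le1+0.3W.$$

Both are positive, and their sum is at most $W$ because $W\ge4$. Together with (5.1), this shows that every law in the family belongs to $\mathcal P(q,W)$. Evaluating at $\theta_0$ and using (B.3),

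$$\Gamma(G_o)-\Gamma_0\ge\frac{(A+\tau B)^2}{1+\tau^2}-A^2\ge\frac{\tau AB}2\ge\frac{\kappa^4\tau\rho}8.\tag{B.5}$$

*Step 3: an arbitrary subspace.* Put

$$U_1=\|e-\Pi e\|^2,\qquad U_2=\langle\Pi e,\phi_\sigma\rangle,\qquad U_3=\|\Pi\phi_\sigma\|^2.$$

Then $\|\Pi e\|^2=1-U_1$ and $U_2^2\le U_3$. By (B.4),

$$\Gamma(G)-\Gamma_0=\max_{\theta\in\Theta}\big\{-(1-\kappa^2)(\theta-\theta_0)^2-A_\theta^2U_1+2A_\theta B_\theta U_2+B_\theta^2U_3\big\}.$$

On $\Theta$, the derivative of $A_\theta B_\theta$ lies between $0$ and $2\kappa^2\rho\le\rho/2$. Hence

$$2A_\theta B_\theta U_2\le2ABU_2+\tfrac12(\theta-\theta_0)^2+\tfrac12\rho^2U_3.$$

Combining this with (B.3) gives

$$\Gamma(G)-\Gamma_0\le-\frac{\kappa^4}4U_1+2ABU_2+\rho^2U_3.\tag{B.6}$$

*Step 4: averaging over the posterior.* Let $G$ be spanned by the centred versions of $\hat g_{21},\dots,\hat g_{2K}$. It is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\mathcal D_2$ and the auxiliary randomness. For any weights, $R(\hat f)\ge1-\Gamma(G)$.

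The pair $(Y,X_2)$ has density $1+y\mu(x_2)$. Each factor of the likelihood involves at most one sign, so the signs are independent given $\mathcal F$. Let $\bar\phi=\mathsf E(\phi_\sigma\mid\mathcal F)$. Lemma A.3 with $\delta=4\kappa^2D^{-2s-1}$ gives

$$\mathsf E\|\bar\phi\|^2\le2\kappa^2nD^{-2s-1}.\tag{B.7}$$

Since $\bar\phi$ is orthogonal to $e$,

$$\mathsf E(U_2\mid\mathcal F)=\langle\Pi e-e,\bar\phi\rangle\le\sqrt{U_1}\,\|\bar\phi\|.$$

Orthonormality gives $\|\Pi e\|^2+\sum_i\|\Pi\psi_i\|^2\le\mathrm{tr}\,\Pi\le K$. By conditional independence of the signs,

$$\mathsf E(U_3\mid\mathcal F)\le\|\bar\phi\|^2+\frac1D\sum_i\|\Pi\psi_i\|^2\le\|\bar\phi\|^2+\frac{K-1+U_1}D.$$

This is the source of the factor $K-1$: one dimension of $G$ is spent on the smooth component $e$.

Insert these bounds in (B.6). As $0<AB\le\kappa^2\rho$, we have $2AB\sqrt{U_1}\|\bar\phi\|\le\kappa^4U_1/8+8\rho^2\|\bar\phi\|^2$. By (B.1), $\rho^2U_1/D\le\kappa^4U_1/8$. The terms in $U_1$ are therefore absorbed, and

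$$\mathsf E[\Gamma(G)\mid\mathcal F]-\Gamma_0\le\rho^2\big\{9\|\bar\phi\|^2+(K-1)/D\big\}.$$

By (B.5), (B.7) and $18\kappa^2\le1$, the prior mean of the excess risk is at least

$$\frac{\kappa^4\tau\rho}8-\rho^2\,\frac{nD^{-2s}+K-1}D.\tag{B.8}$$

*Step 5: the parameters.* The hypotheses give $D_*\ge n^{1/(2s+1)}$ and $K-1\le nD_*^{-2s}$. Set

$$D=\lceil64\kappa^{-5}D_*\rceil,\qquad\iota=\frac{2nD_*^{-2s}}D,\qquad\rho=\frac{\kappa^4\tau}{16\iota}.$$

Then $\iota\le2D_*/D\le\kappa^5/32$, which gives the first part of (B.1). The second part follows from

$$\rho=\frac{\kappa^4WD^{1-s}D_*^{2s}}{32n}\le\frac{\kappa^4WD_*^{s+1}}{32n}\le\frac{\kappa^4}{32}.\tag{B.9}$$

The coefficient of $\rho^2$ in (B.8) is at most $\iota$ in absolute value. Hence (B.8) is at least

$$\frac{\kappa^8\tau^2}{256\,\iota}=\frac{\kappa^8W^2D^{1-2s}D_*^{2s}}{512\,n}\ge c\,\frac{W^2D_*}n.\qquad∎$$

**Proof of Theorem 2**. Write $\|\cdot\|_P$ for the $L^2(P)$ norm. For any bounded random function $\tilde f$ independent of $(Y,\mathbf X)$,

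$$\mathsf ER(\tilde f)-R(f_o)=\mathsf E\|\tilde f-f_o\|_P^2-2\mathsf E\big[\eta\,(\mathsf E\tilde f-f_o)(\mathbf X)\big].\tag{B.10}$$

Since $\mathsf E\eta^2\le4$, the last term is at most $4\|\mathsf E\tilde f-f_o\|_\infty$ in absolute value. Lemma A.1 applies because $D\ge D_*\ge n^{1/(2s+1)}$.

Suppose first that $D_*=(n/W)^{1/(s+1)}$. Take $\tilde f=w_{o0}+\sum_jw_{oj}\hat m_j$. By Lemma A.1 and Minkowski's inequality, (B.10) is at most

$$CW^2D/n+CW(D^{-s}+D/n)\le CW^2D/n.$$

Otherwise $K\ge2$ and $D_*=(n/(K-1))^{1/(2s)}$. Apply Lemma A.2 to $m_j-\bar m_j$ and take

$$\tilde f=w_{o0}+\sum_jw_{oj}\Big(\hat m_j+\frac1{K-1}\sum_{k=1}^{K-1}\zeta_{jk}\xi_{jk}\Big).$$

Now $\mathsf E\tilde f-f_o=\sum_jw_{oj}(\mathsf E\hat m_j-\bar m_j)$. Thus (B.10) is at most

$$CW^2\Big(\frac Dn+\frac{D^{1-2s}}{K-1}\Big)+\frac{CWD}n\le\frac{CW^2D}n.$$

We have $|w_{o0}|=|\mathsf EY|\,|1-\sum_jw_{oj}|\le2(1+W)$ and $|\zeta_{jk}|\le C$. In both cases $\tilde f$ is therefore feasible in Step three of Section 2.1, if $C_1$ is large enough. Given the first subsample and the noise functions, the feasible set is the convex hull of $2(qK+1)$ functions bounded by $CW$. Lemma A.4(i) gives $\mathsf ER(\hat f)\le\mathsf ER(\tilde f)+CW^2qK/n$. ∎

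**Proof of Theorem 3(i)**. Condition on the first subsample and the noise functions. By Lemma A.4(ii) and (iii), the conditional expected risk is at most

$$\inf_{\mathbf a}\Big\{\inf_{V_{\mathbf a}}R+\frac Cn\Big(q+\sum_{j:a_j\ge1}D_{a_j}\Big)\Big\}.\tag{B.11}$$

We bound the infimum by an average over a random $\mathbf a$. Covariates with $w_{oj}=0$ receive $a_j=0$ and are omitted below. Let $p_j=\min(1,|w_{oj}|)$, let $I_j$ be independent Bernoulli$(p_j)$ variables, and let $b_j\ge1$ be the least integer with $2^{b_j}\ge|w_{oj}|^\gamma$. Put $a_j=I_jb_j$.

Apply Lemma A.2 with $\bar m=\mathsf T_{D_{b_j}}m_j$. It gives $\tilde m_j\in V_{jb_j}$, depending only on the noise functions of that space, with mean $m_j$ and pointwise variance at most $CD_{b_j}^{-2s}$. Since $\hat m_j$ lies in every $V_{ja}$,

$$\tilde f=w_{o0}+\sum_jw_{oj}\Big\{\hat m_j+\frac{I_j}{p_j}(\tilde m_j-\hat m_j)\Big\}\in V_{\mathbf a}.$$

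Moreover,

$$\tilde f-f_o=\sum_jw_{oj}\Big\{\frac{I_j}{p_j}(\tilde m_j-m_j)+\Big(\frac{I_j}{p_j}-1\Big)(m_j-\hat m_j)\Big\}.$$

Given the first subsample, these summands are independent and centred. By (B.10) and Lemma A.1, the expectation of (B.11) exceeds $R(f_o)$ by at most

$$\frac{Cq}n+C\sum_j\Big\{\frac{w_{oj}^2}{p_j}D_{b_j}^{-2s}+w_{oj}^2\Big(\frac1{p_j}-1\Big)\epsilon_n+\frac{p_jD_{b_j}}n\Big\}.$$

The $j$-th term is at most $C|w_{oj}|\epsilon_n$ if $|w_{oj}|\le1$. Otherwise it is at most $C|w_{oj}|^\gamma\epsilon_n$, because $2-2s\gamma=\gamma$. Finally, Hölder's inequality gives

$$\sum_j\min(|w_{oj}|,|w_{oj}|^\gamma)\le\min(W,q^{1-\gamma}W^\gamma)=\min(q,W)^{1-\gamma}W^\gamma.\qquad∎$$

**Proof of Theorem 3(ii)**. Put

$$k=\min(q-1,\lfloor W/4\rfloor),\qquad\omega=W/(4k)\ge1,\qquad D=\lceil3(n\omega^2)^{1/(2s+1)}\rceil.$$

In (5.2) take $\mu=\kappa D^{-s}\sum_{j=2}^{k+1}\phi_{\sigma_j}(x_j)$ and $\nu=\omega\mu$, where the $\sigma_j$ are independent uniform sign vectors. Since $k\omega D^{-s}\le Wn^{-s/(2s+1)}\le1$, we have $1/2\le p\le3/2$ and $\|\mu\|\le\|\nu\|\le\kappa$.

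The unrestricted minimiser of (B.2) has $\theta\in\Theta$ and $g=(1+\theta\omega)\mu$. It is a combination of the marginal regressions, so it equals $f_o$. Its weights are nonnegative and sum to at most $3/2+1.15k\omega\le W$. The laws thus belong to $\mathcal P(q,W)$. Taking $\theta=\kappa$ gives

$$R(f_o)\le1-\kappa^2-\kappa^2\|\nu\|^2.\tag{B.12}$$

The density (5.2) is affine in the signs. Given the whole sample, a new observation therefore has density (5.2) with $\mu$ and $\nu$ replaced by their posterior means $\bar\mu$ and $\bar\nu=\omega\bar\mu$. The posterior risk of any forecast is at least

$$1-\int\frac{(\kappa e(x_1)+\bar\mu)^2}{1-e(x_1)\bar\nu}\,d\mathbf x.$$

By (5.1), $|e\bar\nu|\le1/2$ and $|\kappa e+\bar\mu|\le1/2$. Using $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$, the integral is at most

$$\kappa^2+\|\bar\mu\|^2+2\kappa\langle\bar\mu,\bar\nu\rangle+\tfrac12\|\bar\nu\|^2\le\kappa^2+2\|\bar\nu\|^2.$$

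Lemma A.3 applies with $\delta=8\kappa^2\omega^2D^{-2s-1}$, and gives $\mathsf E\|\bar\nu\|^2\le(4\kappa^2/27)\|\nu\|^2$. By (B.12), the prior mean of the excess risk is at least

$$\tfrac12\kappa^2\|\nu\|^2=\tfrac12\kappa^4k\omega^2D^{-2s}\ge ck\omega^\gamma\epsilon_n.$$

As $k\ge\min(q,W)/8$, this proves (3.4). ∎

**Proof of Proposition 1**. Enlarge each of the $N$ centred candidate spaces for $X_2$ by adding $e$. This can only increase $\Gamma$. It makes $U_1=U_2=0$, so (B.6) gives $\Gamma(G)-\Gamma_0\le\rho^2\|\Pi\phi_\sigma\|^2$.

Condition on $\mathcal F$. For a unit vector $g$, Hoeffding's inequality bounds the probability that $|\langle g,\phi_\sigma-\bar\phi\rangle|>u$ by $2\exp(-Du^2/2)$. The unit sphere of each space has a $1/2$-net of at most $5^{K+1}$ points, and $\|\Pi(\phi_\sigma-\bar\phi)\|$ is at most twice the largest such inner product over that net. A union bound and integration give

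$$\mathsf E\max_G\|\Pi\phi_\sigma\|^2\le2\mathsf E\|\bar\phi\|^2+C(K+\log N)/D.$$

Thus (B.8) holds with its last fraction replaced by $C_2(nD^{-2s}+K+\log N)/D$, for an absolute constant $C_2\ge1$. Step 5 now applies with the modified $D_*$, with $D=\lceil64C_2\kappa^{-5}D_*\rceil$, and with $\iota=2C_2nD_*^{-2s}/D$. ∎

**Proof of Proposition 2**. Note that $D_*'\ge n^{1/(2s+1)}$. For the lower bound, repeat the proof of Theorem 1 with $W=4$ and with $D_*'$ in place of $D_*$. The first inequality in (B.9) gives $\rho\le(\kappa^4/8)(D_*')^{-s'}$. Hence (B.1) holds and $\rho\le CD^{-s'}$. The only nonconstant bivariate density of the covariates is $1-e(x_1)\nu(x_2)$, and its Hölder norm of order $s'$ is therefore bounded. Step 5 gives the lower bound $cD_*'/n$.

For the upper bound, use Section 2.1 with $D=\lceil D_*'\rceil$. If $D_*'=(n/(K-1))^{1/(2s)}$, the proof of Theorem 2 is unchanged. Otherwise $D^{-s-s'}\le D/n$, and by (B.10) and Lemma A.1 it suffices to prove

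$$\big|\mathsf E[\eta\,(\bar m_j-m_j)(X_j)]\big|\le C(D^{-s-s'}+D/n).\tag{B.13}$$

Let $m_j^\circ$ be the $L^2(P)$ projection of $m_j$ on the piecewise polynomials. On a cell $J$ put

$$\hat b=\frac D{n_1}\sum_{t\le n_1}v_J(X_{tj})(m_j-\mathsf T_Dm_j)(X_{tj}),\qquad b=\mathsf E\hat b,\qquad S=\mathsf E\hat S_J.$$

Then $m_j^\circ-\mathsf T_Dm_j=v_J^\intercal S^{-1}b$. On a regular cell, $m_j^\dagger-\mathsf T_Dm_j=v_J^\intercal\hat S_J^{-1}\hat b$. We have

$$|b|\le CD^{-s},\qquad\mathsf E|\hat b-b|\le CD^{-s}\sqrt{D/n},\qquad\mathsf E\|\hat S_J-S\|\le C\sqrt{D/n},$$

and the cell is irregular with probability at most $CD/n$. Since $D^{-s}\le\sqrt{D/n}$, it follows that $\|\bar m_j-m_j^\circ\|_\infty\le CD/n$. Also $\|m_j^\circ-m_j\|_\infty\le CD^{-s}$.

Let $f_{jk}$ be the density of $(X_j,X_k)$. For $k\ne j$,

$$\mathsf E[m_k(X_k)\mid X_j=x]=\frac{\int m_k(u)f_{jk}(x,u)\,du}{\int f_{jk}(x,u)\,du},$$

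and the denominator is at least $1/2$. These functions, and hence $\mathsf E(\eta\mid X_j=x)$, have bounded Hölder norm of order $s'$. Thus $\mathsf E(\eta\mid X_j=x)$ is within $CD^{-s'}$ of a piecewise polynomial of degree at most $r$. That polynomial is orthogonal in $L^2(P)$ to $m_j^\circ-m_j$, which proves (B.13). ∎
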